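\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\1{{\bf 1}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\sA{\mathsf{A}}
\def\sK{\mathsf{K}}
\def\sQ{\mathsf{Q}}
\def\sS{\mathsf{S}}
\def\sT{\mathsf{T}}
\def\Av{\operatorname{Av}}
\def\Var{\operatorname{Var}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\title{\bf Pathwise relaxation of noncolliding\\ continuous-time random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
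\maketitle

\begin{abstract}
The noncolliding system of continuous-time simple symmetric random walks started from $a\Z$, $a\ge2$, converges in law to the discrete sine process. We ask whether it merges with an equilibrium system of the same density when both are driven by the same Poisson clocks. We show that the probability of disagreement at a site tends to zero, and that the mean number of jumps per bond made by only one of the two systems up to time $t$ is asymptotic to $\frac{\pi}{3}\sin(\pi/a)\,t/\log t$. The difference of the height functions, averaged on the scale $t^\alpha$, $0<\alpha<1$, converges in law modulo one to a Wright--Fisher diffusion at time $\log(1/\alpha)$. No co-adapted coupling invariant under the shift by $a$ improves the constant by more than a factor two, although the local distributions converge at the rate $O(1/t)$. At every density in $(0,1)$, the stationary system is a function of its past clocks.
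\end{abstract}

\section{Introduction}

Noncolliding particle systems are the basic dynamical examples of determinantal point processes (DPPs), and many of them forget their initial configuration locally and approach the DPP with the sine kernel. For Dyson's Brownian motion with infinitely many particles this was shown by Katori and Tanemura \cite{KT10}, and recently for a much larger class of initial configurations by Assiotis and Li \cite{AL26}. Gorin and Petrov \cite{GP19} proved a general theorem of this kind for noncolliding Bernoulli walks. For continuous-time simple symmetric random walks (RWs) on $\Z$, Esaki \cite{Esa14} computed the correlation kernel of the infinite noncolliding system started from $a\Z$, $a\in\{2,3,\dots\}$, and proved relaxation to the discrete sine process $\mu^{\sin}_\rho$ of density $\rho=1/a$. The same dynamics is studied in physics as the symmetric Dyson exclusion process \cite{Spo99,ZDS26}.

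These are statements about distributions. The continuous-time lattice model is an exclusion process, so it can also be driven by Poisson clocks attached to the bonds. One may then ask whether the system started from $a\Z$ eventually makes the same moves as an equilibrium system with the same clocks, and how long this takes. The present paper answers this question.

Two known coupling arguments come close. When two Dyson Brownian motions are driven by the same noise, the noise cancels in their difference, and the gaps approach each other at a polynomial rate \cite{BEYY16}. On the lattice the noise does not cancel. Aggarwal \cite{Agg23} coupled noncolliding Bernoulli walks monotonically and deduced local agreement from the smallness of the mean height difference. In our problem that difference is not small; for $a\Z$ and $a\Z+j$ it is $j/a$ modulo one. We find that the systems merge by another mechanism, the diffusive clustering discovered by Cox and Griffeath \cite{CG86} in the two-dimensional voter model.

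Let $\Xi$ start from $a\Z$ and $\Xi'$ from $\mu^{\sin}_{1/a}$, with the same clocks. Let $d(t)$ be the mean density of sites at which they differ at time $t$, and let $U(t)$ be the mean number, per bond, of jumps in $[0,t]$ made by only one of them. We prove
\begin{equation}\label{i1}
d(t)\to0,\qquad U(t)\sim\frac{\pi}{3}\sin\Big(\frac{\pi}{a}\Big)\frac{t}{\log t},\qquad
\frac1t\int_0^t d(s)\,ds=(\log t)^{-1+o(1)}
\end{equation}
as $t\to\infty$. If $\Xi'$ starts from $a\Z+j$, $0<j<a$, the factor $\pi/3$ is replaced by $2\pi j(a-j)/a^2$. These asymptotics come from a limit theorem for the Poisson average $\Theta_t(iy)$, on the scale $y$, of the difference of the two height functions:
\begin{equation}\label{i2}
\big(\Theta_t(it^\alpha)-n_t\big)_{0<\alpha<1}\longrightarrow\big(W(\log(1/\alpha))\big)_{0<\alpha<1}
\end{equation}
in finite-dimensional distributions. Here $n_t$ is an integer determined by the initial configurations, and $W$ is the Wright--Fisher diffusion, started from the uniform distribution in the first case and from $j/a$ in the second.

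The logarithm is not caused by our choice of coupling. For the pair in (\ref{i1}), every co-adapted coupling invariant under the shift by $a$ satisfies
\begin{equation}\label{i3}
\liminf_{t\to\infty}\frac{\log t}{t}\,U(t)\ge\frac{\pi}{6}\sin\Big(\frac{\pi}{a}\Big),
\end{equation}
whereas the laws on a fixed finite window are at distance $O(1/t)$. The corresponding results hold for two independent equilibrium initial configurations of any density $\rho\in(0,1)$. It follows that the stationary process is a function of its past clocks.

Section 2 constructs the system from the clocks. Section 3 gives a martingale representation for the harmonic extension of the height function. Section 4 studies the coupled system and identifies the local rate of unshared jumps. The main theorems are stated and proved in Section 5.

Throughout, we fix $\rho\in(0,1)$ and put $v=\sin\pi\rho$. The positive constants $C,c$ may depend on $\rho$ and on parameters fixed in a statement, and $\|\cdot\|_p$ is the norm of $L^p(\P)$.

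\section{Noncolliding random walk driven by Poisson clocks}

\subsection{Height function and jump rates}

A configuration is a set $\xi\subset\Z$, identified with its indicator function. For finite $\xi$, the noncolliding RW is the Doob transform of independent RWs by the Vandermonde determinant \cite{KOR,Esa14}. A particle at $u$ moves to $u\pm1$ at rate
\begin{equation}\label{prodrate}
\frac12\prod_{u'\in\xi\setminus\{u\}}\Big(1\pm\frac1{u-u'}\Big).
\end{equation}
A height function of $\xi$ is a map $H:\Z\to\Z$ with $H(x)-H(x-1)=\xi(x)$. We call $\{x,x+1\}$ the bond $x$. A jump across it raises $H(x)$ by one if it goes to the left, and lowers $H(x)$ by one if it goes to the right. Put
\[
Z_k(x)=H(x+k)+H(x-k)-2H(x),\quad J_k=-\log(1-k^{-2}),\quad B_x=\sum_{k\ge2}J_kZ_k(x).
\]
Note that $k^{-2}\le J_k\le2k^{-2}$ and $\sum_{k>p}J_k=\log(1+1/p)$. For an allowed jump from $x+1$ to $x$, the logarithm of the product in (\ref{prodrate}) is $\sum_{k\ge1}\log(1+1/k)(Z_{k+1}(x)-Z_k(x))$. For the opposite jump the sign is reversed. Summing by parts, we find that $H(x)$ changes by $\pm1$ at rate
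\begin{equation}\label{rate}
c_x^\pm(H)=\tfrac14\,\1(Z_1(x)=\pm1)\,e^{\pm B_x}.
\end{equation}
We write $b_x=c_x^+-c_x^-$.

We use (\ref{rate}) for infinite configurations too, with $c_x^\pm=0$ if the series diverges. Call $H$ \emph{regular} if $H(x)-\rho x=O(|x|^{1/2})$. In that case, by dominated convergence, (\ref{rate}) is the limit of the rates of $\xi\cap[-n,n]$. The rates are monotone: if $G\ge H$ are regular height functions and $G(x)=H(x)$, then
\begin{equation}\label{mono}
c_x^+(G)\ge c_x^+(H),\qquad
c_x^-(G)\le c_x^-(H)\exp\Big\{-\sum_{|k|\ge2}J_{|k|}(G-H)(x+k)\Big\}.
\end{equation}
We consider random height functions such that, for every $M>0$,
\begin{equation}\label{conc}
\E\exp\big\{M|H(x+k)-H(x)-\rho k|\big\}\le(2+|k|)^{C_M},\qquad x,k\in\Z.
\end{equation}

\begin{lemma}\label{lem.mom}
Assume (\ref{conc}). Then $H$ is almost surely regular, and for $p\in\N$,
\[
\|H(x+k)-H(x)-\rho k\|_p\le C_p\log(2+|k|),\qquad\|e^{|B_x|}\|_p\le Cp.
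\]
The event $e^{|B_x|}>n$, and the event that $\xi$ is constant on $n$ given consecutive sites, have probability at most $Ce^{-cn}$.
\end{lemma}

\begin{proof}
Since $|Z_k|\le k$, the terms $k\le p$ contribute at most $\log p+C$ to $|B_x|$. Since $p\sum_{k>p}J_k\le1$, H\"older's inequality gives
\[
\E\exp\Big\{p\sum_{k>p}J_k|Z_k|\Big\}\le\prod_{k>p}\big(\E e^{|Z_k|}\big)^{pJ_k}\le C^p.
\]
Hence $\|e^{|B_x|}\|_p\le Cp$. The other assertions follow from Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

\subsection{Construction}

The \emph{clocks} are independent Poisson point processes $\Pi_x^\pm$, $x\in\Z$, on $(0,\infty)^2$ with Lebesgue intensity. We look for a process $\Xi_t$ whose height function solves
\begin{equation}\label{sde}
H_t(x)=H_0(x)+\sum_\pm\pm\int\1\big(s\le t,\ u\le c_x^\pm(H_{s-})\big)\,\Pi_x^\pm(ds\,du).
\end{equation}
A solution is required to be adapted to a filtration $(\cF_t)$ for which the clocks are Poisson. An initial configuration is called \emph{admissible} in the following two cases.
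\begin{itemize}
\item[(E)] It has the law $\mu^{\sin}_\rho$, the DPP with the kernel $\sin(\pi\rho(x-x'))/(\pi(x-x'))$.
\item[(L)] It is $a\Z+j$, where $\rho=1/a$ and $a,j$ are integers.
\end{itemize}
Define
\begin{align}
\mathbb K(s,x;t,x')={}&\sum_m e^{2\pi i\rho m(x-j)}\int_{-\pi\rho}^{\pi\rho}\frac{dk}{2\pi}\,
e^{ik(x-x')+s\cos(k+2\pi\rho m)-t\cos k}\notag\\
&-\1(s>t)I_{|x-x'|}(s-t),\label{kernel}
\end{align}
where $I_\nu$ is the modified Bessel function. The sum is over $0\le m<a$ in case (L) and has only the term $m=0$ in case (E). These are the kernels of the two infinite systems of \cite{Esa14}. In case (L) one sees this by inserting $a\1_{a\Z}(u)=\sum_me^{2\pi imu/a}$ in the formula of \cite[Section 5.2]{Esa14}. (The sign of $t\cos(\lambda/a)$ is misprinted in the introduction of that paper.)

\begin{remark}\label{rem.law}
For $0<m<a$ and $|k|\le\pi/a$,
\[
\cos k-\cos(k+2\pi m/a)=2\sin(\pi m/a)\sin(k+\pi m/a)\ge c\,(\pi/a-|k|).
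\]
So at $s=t$ the terms $m\neq0$ are $O(1/t)$. On a fixed finite window, the law at time $t$ is therefore within $O(1/t)$ of $\mu^{\sin}_\rho$ in total variation.
\end{remark}

\begin{prop}\label{prop.con}
For an admissible $\Xi_0$ independent of the clocks, (\ref{sde}) has a solution satisfying (\ref{conc}) uniformly in $t$, and such a solution is pathwise unique. It is a function of the initial value and the clocks, it commutes with spatial shifts, and it is determinantal with the kernel (\ref{kernel}).
\end{prop}

\begin{proof}
\emph{Periodic systems.} Let $N$ be odd and $L=\lceil N/\rho\rceil$. Consider $L$-periodic configurations with $N$ particles per period, and drive all bonds in $x+L\Z$ by $\Pi_x^\pm$, $-L/2<x\le L/2$. By the product formula for the sine, a move $\mathbf u\to\mathbf u'$ has rate $\frac12\gamma_L\psi(\mathbf u')/\psi(\mathbf u)$, where
\[
\psi(\mathbf u)=\prod_{n<n'}\Big|\sin\frac{\pi(u_n-u_{n'})}{L}\Big|,\qquad\gamma_L=\frac{\sin(\pi/L)}{\pi/L}.
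\]
This is the ground-state transform of $N$ walks on $\Z/L\Z$ killed at collisions; see \cite[Sections 2, 3]{ZDS26}. The function $\psi$ is proportional to $|\det[e^{iku_n}]|$, where $k$ runs over $\mathcal K=\{2\pi n/L:|n|<N/2\}$.

Let $\sS$ be the orthogonal projection of $\ell^2(\Z/L\Z)$ onto these frequencies, and let $\sA$ be the Fourier multiplier $\gamma_L\cos k$. In case (E), start from the law proportional to $\psi^2$ and put $\sQ=\sS$. In case (L), start from $a\Z+j$ and put $\sQ=a\1_{a\Z+j}\sS$; here $a\sS(u,u')=\delta_{uu'}$ for $u,u'\in a\Z+j$. In both cases $\sQ^2=\sQ$. Since $N$ is odd, the Karlin--McGregor formula \cite{KM59} holds on the circle. By the Eynard--Mehta theorem \cite{EM98}, the process is determinantal with the kernel
\[
e^{s\sA}\sQ e^{-t\sA}-\1(s>t)e^{(s-t)\sA}.
\]
Its entries are Riemann sums converging to (\ref{kernel}) as $N\to\infty$.

\emph{Concentration.} The equal-time kernel $\sK=e^{t\sA}\sQ e^{-t\sA}$ is idempotent, and
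\[
\sK(x,x')=\sum_me^{2\pi i\rho m(x-j)}\frac1L\sum_{k\in\mathcal K}e^{ik(x-x')}
e^{\gamma_Lt\{\cos(k+2\pi\rho m)-\cos k\}}.
\]
The last factor lies in $[0,1]$ and has at most two intervals of monotonicity in $k$. Hence $\|\sK\|\le C$ and, by summation by parts, $|\sK(x,x')|\le C/(1+\mathrm{dist}(x,x'))$, uniformly in $t$ and $L$.

Let $f$ be $\pm M$ times the indicator of an arc of $k$ sites. The Hilbert--Schmidt norm of the commutator then satisfies $\|[f,\sK]\|_{\rm HS}^2\le CM^2\log(2+k)$. We use a commutator argument similar to that of \cite{BD14}. With $\sT=\sK f\sK$,
\[
\sK f^n\sK-\sT^n=\sum_{l=1}^{n-1}\sK f^l(1-\sK)f\sK\,\sT^{n-1-l}
=\sum_{l=1}^{n-1}\sK[\sK,f^l]\,[f,\sK]\sK\,\sT^{n-1-l}.
\]
Thus $1-\sK+\sK e^f\sK-e^{\sT}$ has trace norm at most $C_M\log(2+k)$. Since $\|e^{-\sT}\|\le C_M$,
\[
\E e^{\sum_xf(x)\Xi_t(x)}=\det(1-\sK+\sK e^f\sK)\le e^{\operatorname{tr}\sT}(2+k)^{C_M}.
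\]
The diagonal of $\sK$ is constant or $a$-periodic with mean $N/L$, so $\operatorname{tr}\sT=\pm MkN/L+O(M)$. By periodicity, the height function $H^L_t$ satisfies (\ref{conc}) for all $k$, with $N/L$ in place of $\rho$ and with constants independent of $t$ and $L$.

\emph{The limit.} Let $H,G$ satisfy (\ref{conc}), possibly with different densities, and put $Y=1\wedge\sum_{k\ge1}k^{-2}|Z^H_k(x)-Z_k^G(x)|$. Then $|c_x^\pm(H)-c_x^\pm(G)|\le(e^{|B_x^H|}+e^{|B_x^G|})Y$. H\"older's inequality and Lemma \ref{lem.mom} give
\begin{equation}\label{osg}
\E|c_x^\pm(H)-c_x^\pm(G)|\le\inf_{p\in\N}Cp\,(\E Y)^{1-1/p}\le C\omega(\E Y),
\end{equation}
where $\omega(u)=u\log(e/u)$ for $u\le1$ and $\omega(u)=1$ for $u\ge1$.

Choose the periodic initial data, independently of the clocks, so that $H_0^L(0)=H_0(0)$ and $H_0^L\to H_0$ pointwise almost surely. Put
\[
g(t)=\sup_x\limsup_{L,L'\to\infty}\E\sup_{s\le t}|H_s^L(x)-H_s^{L'}(x)|\le Ct.
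\]
By (\ref{osg}) and Fatou's lemma, which applies because $\E|Z_k|\le C\log(2+k)$, we have $g(t)\le C\int_0^t\omega(g(s))\,ds$. As $\int_0^1du/\omega(u)=\infty$, Osgood's lemma gives $g=0$. So $H^L$ converges. The limit satisfies (\ref{conc}), has the kernel (\ref{kernel}), and solves (\ref{sde}) by (\ref{osg}).

The same estimate proves pathwise uniqueness. In particular, two conditionally independent choices of the approximating initial data give the same limit, which is therefore a function of $H_0$ and the clocks. Uniqueness also gives the shift covariance.
\end{proof}

\section{Harmonic extension and associated martingales}

\subsection{Linearization of the drift}

From now on $z$ is a complex number with $y=\Im z\ge1$. Put
\[
P_z(u)=\frac{y}{\pi|z-u|^2},\qquad w_z(x)=\int_x^{x+1}P_z(u)\,du.
\]
The weights $w_z(x)$ sum to one and are comparable to $y/|z-x|^2$. They satisfy
\begin{equation}\label{weights}
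\frac cy\le\sum_xw_z(x)^2\le\frac1{2\pi y},\quad
\sum_xw_z(x)^2=\frac1{2\pi y}+O(y^{-2}),\quad
\sum_x|\nabla_zw_z(x)|^2\le\frac C{y^3}.
\end{equation}
For a regular $H$, put $\widetilde H(u)=H(\lfloor u\rfloor)-\rho u$ and
\[
\cP H(z)=\int_\R P_z(u)\widetilde H(u)\,du,\qquad
\Lambda_H(z)=\int_\R P_z(u)|\widetilde H(u)-\widetilde H(\Re z)|\,du.
\]
Under (\ref{conc}), H\"older's inequality gives
\begin{equation}\label{Lambda}
\E e^{M\Lambda_H(z)}\le(2+y)^{C_M}.
\end{equation}

The next lemma is deterministic. The partial fraction identity in its proof, and its use along characteristics, follow Huang's treatment of finite systems of noncolliding Poisson walks \cite{Hua17}.

\begin{lemma}\label{lem.drift}
For a regular $H$, with $\Lambda=\Lambda_H(z)$,
\begin{equation}\label{drift}
\Big|\sum_xw_z(x)b_x(H)-v\,\partial_y\cP H(z)\Big|\le Cy^{-2}(1+\Lambda)^2e^{4\pi\Lambda/y}.
\end{equation}
\end{lemma}

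\begin{proof}
For $\Im\zeta>0$ put $\delta(\zeta)=-\int\widetilde H(u)(\zeta-u)^{-2}du$. Then $\partial_y\cP H(z)=-\Re\delta(z)/\pi$. Integration by parts gives $\lim_n\sum_{|x|\le n}\xi(x)/(\zeta-x)=-i\pi\rho+\delta(\zeta)$. Hence
\[
F_\pm(\zeta):=\lim_{n\to\infty}\prod_{u\in\xi,\ |u|\le n}\Big(1\mp\frac1{\zeta-u}\Big)
=\exp\Big\{\pm i\pi\rho\mp\int_0^1\delta(\zeta\mp\sigma)\,d\sigma\Big\}.
\]
The products converge locally uniformly off $\xi$. For a finite configuration, (\ref{prodrate}) shows that
\[
F_+(\zeta)=1-\sum_x\frac{2c_x^+}{\zeta-x-1},\qquad F_-(\zeta)=1+\sum_x\frac{2c_x^-}{\zeta-x}.
\]
In the limit, therefore, $\pm F_\pm$ is meromorphic, is real on $\R$, and has nonnegative imaginary part in the upper half-plane, and its residues are $-2c_x^\pm(H)$. Its Nevanlinna representation has no linear term, since $\delta(iy)\to0$ as $y\to\infty$. It follows that
\begin{equation}\label{nev}
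\sum_xw_z(x)c_x^\pm(H)=\pm\frac1{2\pi}\int_0^1\Im F_\pm(z\pm\sigma)\,d\sigma.
\end{equation}

Subtracting a constant from $\widetilde H$ does not change $\delta$. So $|\delta|\le4\pi\Lambda/y$ and $|\delta'|\le8\pi\Lambda/y^2$ on $z+[-1,1]$. Thus $F_\pm(z\pm\sigma)=e^{\pm i\pi\rho}(1\mp\delta(z))$, up to an error bounded by the right side of (\ref{drift}). The sum of these two main terms has imaginary part $-2v\Re\delta(z)$, and (\ref{nev}) gives the result.
\end{proof}

If $\Lambda$ is random and satisfies (\ref{Lambda}), the right side of (\ref{drift}) has $L^2$ norm at most $Cy^{-2}\log^2(2+y)\le Cy^{-3/2}$.

\subsection{Martingale representation}

For the solution of Proposition \ref{prop.con}, the processes $M_x(t)=H_t(x)-H_0(x)-\int_0^tb_x(H_s)ds$ are square-integrable martingales.

\begin{prop}\label{prop.rep}
Let $0\le s\le t$ and $z_u=z+iv(t-u)$. Then
\[
\Big\|\cP H_t(z)-\cP H_s(z_s)-\sum_x\int_s^tw_{z_u}(x)\,dM_x(u)\Big\|_2\le Cy^{-1/2}.
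\]
\end{prop}

\begin{proof}
By the product rule, the random variable in question is
\[
\int_s^t\Big\{\sum_xw_{z_u}(x)b_x(H_u)-v\,\partial_y\cP H_u(z_u)\Big\}du.
\]
All sums converge absolutely in $L^1$ by Lemma \ref{lem.mom}. By Lemma \ref{lem.drift}, the norm is at most $C\int_0^\infty(y+vu)^{-3/2}du$.
\end{proof}

\subsection{The initial height modulo one}

\begin{lemma}\label{lem.unif}
If $\xi$ has the law $\mu^{\sin}_\rho$, then $\cP H(iy)$ modulo one converges in law to the uniform distribution as $y\to\infty$.
\end{lemma}

\begin{proof}
Put $\chi(x)=(x+iy)/(x-iy)=\exp\{2\pi i\int_x^\infty P_{iy}(u)du\}$. Let $\chi_n$ equal $\chi$ on $(-n,n]$ and $1$ elsewhere. Since $H(n)+H(-n)=o(n)$ and $P_{iy}$ is even,
\[
e^{2\pi i\cP H(iy)}=\lim_{n\to\infty}\prod_{x\in\xi}\chi_n(x).
\]
Let $\sS$ now be the projection of $\ell^2(\Z)$ onto the frequencies $[-\pi\rho,\pi\rho]$, and fix $m\in\N$. The expectation of $\prod_{x\in\xi}\chi_n(x)^m$ is the Fredholm determinant of $\sS\chi_n^m\sS$ on the range of $\sS$. This operator is a contraction, so the modulus of its determinant is at most its smallest singular value. Hence
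\begin{equation}\label{sing}
|\E e^{2\pi im\cP H(iy)}|\le\|\sS\chi^m\sS g\|/\|\sS g\|\qquad\text{whenever }\sS g\ne0.
\end{equation}
Take $g(x)=e^{-i\pi\rho x}/(x+iy)$, whose norm is of order $y^{-1/2}$. For a polynomial $p_m$ independent of $y$,
\[
g(x)=-i\int_0^\infty e^{-ky}e^{i(k-\pi\rho)x}dk,\qquad
\chi(x)^mg(x)=\int_0^\infty p_m(ky)e^{-ky}e^{-i(k+\pi\rho)x}dk.
\]
Only $k\ge2\pi\rho$ contributes to $(1-\sS)g$, and only $k\ge2\pi(1-\rho)$ contributes to $\sS\chi^mg$. Both vectors are thus exponentially small in $y$, and (\ref{sing}) tends to zero.
\end{proof}

\section{Coupled system}

\subsection{Definition of couplings}

Let $\Xi_0$ and $\Xi_0'$ be independent admissible configurations of density $\rho$. If both are of type (L), we assume that they are $a\Z$ and $a\Z+j$ with $0<j<a$, and we put $W_0=j/a$. Otherwise we let $W_0$ be uniform on $[0,1]$. Set
\begin{equation}\label{kappa}
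\kappa=\E[W_0(1-W_0)]=
\begin{cases}j(a-j)/a^2,&\text{if both are of type (L)},\\ 1/6,&\text{otherwise}.\end{cases}
\end{equation}
Let $a_0=1$ if both are of type (E), and $a_0=a$ otherwise.

\begin{defi}\label{def.coup}
A coupling $(\Xi,\Xi')$ of the two processes is co-adapted if both are adapted to a filtration $(\cF_t)$ in which their jump intensities are $c_x^\pm(H_{t-})$ and $c_x^\pm(H'_{t-})$. It is invariant if its law is invariant under the shift by $a_0$. The clock coupling is the invariant co-adapted coupling in which both solve (\ref{sde}) with the same clocks.
\end{defi}

The clock coupling is the basic coupling of \cite{Lig76} for the rates (\ref{rate}). All couplings below are invariant and co-adapted. We shift the pair by an independent uniform element of $\{0,\dots,a_0-1\}$, included in $\cF_0$, so that its law is invariant under all shifts. This amounts to averaging over a period. We normalize $H_0(0)=H_0'(0)=0$ and put
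\[
D_t=H_t-H_t',\qquad\Theta_t(z)=\sum_xw_z(x)D_t(x),\qquad d(t)=\P(\Xi_t(0)\ne\Xi_t'(0)),
\]
\[
q_x(t)=\sum_\pm|c_x^\pm(H_t)-c_x^\pm(H_t')|,\qquad\bar q(t)=\E q_0(t).
\]
By Lemma \ref{lem.mom}, $\|q_x(t)\|_2\le C$. A jump of one process is \emph{unshared} if the other does not make the same jump at the same time. Let $U(t)$ be the mean number of unshared jumps across the bond $0$ during $[0,t]$.

By Lemma \ref{lem.unif}, the fractional part of $\Theta_0(iy)$ converges in law to $W_0$ as $y\to\infty$ if one of the configurations is of type (E). This also holds if both are of type (L), since $D_0$ is then periodic with mean $j/a$ modulo one.

Proposition \ref{prop.rep} gives
\begin{equation}\label{rep}
\Theta_t(z)=\Theta_s(z+iv(t-s))+\cN_{s,t}(z)+O(y^{-1/2})\quad\text{in }L^2,
\end{equation}
where $\cN_{s,t}(z)=\sum_x\int_s^tw_{z+iv(t-u)}(x)\,d(M_x-M_x')(u)$. In the clock coupling, this stochastic integral has the predictable quadratic variation
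\begin{equation}\label{Gamma}
\Gamma_{s,t}(z)=\int_s^t\sum_xw_{z+iv(t-u)}(x)^2q_x(u)\,du.
\end{equation}
Moreover, $\E(D_t(k)-D_t(0))^2$ is bounded by $C\log^2(2+|k|)$ and by $k^2d(t)$, hence also by $C|k|^{3/4}d(t)^{1/4}$. Therefore
\begin{equation}\label{apriori}
\|\nabla\Theta_t(z)\|_2\le\frac{C\log(2+y)}{y},\qquad\|\Theta_t(iy)-D_t(0)\|_2^2\le Cy\,d(t)^{1/4}.
\end{equation}

\begin{lemma}\label{lem.dq}
For every invariant co-adapted coupling and $0<\gamma<1$,
\[
d(t)\le C_\gamma\bar q(t)^\gamma,\qquad
\int_0^t\bar q(s)\,ds\le U(t)\le2+C_\gamma\int_0^td(s)^\gamma ds.
\]
For the clock coupling, $U(t)=\int_0^t\bar q(s)\,ds$.
\end{lemma}

\begin{proof}
Suppose that the configurations differ at $0$, and let $x\ge0$ be the first bond at which $Z_1\ne0$ for one of them. They still differ at the site $x$, so some jump across the bond $x$ is allowed for only one of them. By Lemma \ref{lem.mom}, outside an event of probability $Cne^{-cn}$ we have $x<n$ and $q_x\ge1/(4n)$. Thus $d\le Cne^{-cn}+4n^2\bar q$ for all $n$, which gives the first inequality.

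The intensity of shared jumps of a given type is at most $c_x^\pm(H)\wedge c_x^\pm(H')$, with equality in the clock coupling. This gives the lower bound on $U$ and the last assertion.

Call a jump across the bond $x$ marked if the configurations differ at $x$ or $x+1$ just before it. By H\"older's inequality, the mean number of marked jumps per bond is at most $C_\gamma\int_0^td(s)^\gamma ds$. Each process makes at most one jump at a time, so an unmarked unshared jump across the bond $0$ creates a disagreement at $0$ or $1$. At a given site, the number of creations exceeds the number of removals by at most one, and each removal is caused by a marked jump across an adjacent bond. This gives the upper bound.
\end{proof}

In the rest of this section we consider the clock coupling, with $t$ large and $\ell=\log t$.

\subsection{Reduction to two levels}

If one system is in equilibrium, $D_0$ is unbounded. We show that the dynamics locally reduces $D$ to two consecutive values. The first step is a weighted form of the principle that monotone conservative evolutions contract $L^1$ \cite{CT80}, in which we retain a dissipation term. Put
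\[
\Psi_x(u)=c_x^-(H_u)\sum_{|k|\ge2}k^{-2}\,\1\big(D_u(x+k)\le D_u(x)-2\big).
\]

\begin{lemma}\label{lem.kato}
Let $s\le t$ and $z_u=z+iv(t-u)$. For any integrable $\cF_s$-measurable integer $m$,
\begin{multline*}
\E\sum_xw_z(x)(D_t(x)-m)_++\frac12\,\E\int_s^t\sum_xw_{z_u}(x)\Psi_x(u)\1(D_u(x)=m+1)\,du\\
\le\E\sum_xw_{z_s}(x)(D_s(x)-m)_++Cy^{-1/2}.
\end{multline*}
\end{lemma}

\begin{proof}
The maximum $G=H\vee(H'+m)$ is a regular height function, with $\Lambda_G\le\Lambda_H+\Lambda_{H'}$ and $(D-m)_+=G-H'-m$. The drift of $(D(x)-m)_+$ is
\[
\begin{cases}
b_x(H)-b_x(H'),&D(x)>m,\\
c_x^+(H)\vee c_x^+(H')-c_x^-(H)\wedge c_x^-(H')-b_x(H'),&D(x)=m,\\
0,&D(x)<m.
\end{cases}
\]
By (\ref{mono}), it is at most $b_x(G)-b_x(H')$ in each case. If $D(x)=m+1$, then $G-H\ge1$ wherever $D\le D(x)-2$. Since $\sum_{|k|\ge2}k^{-2}<1.3$ and $1-e^{-\sigma}\ge\sigma/2$ on $[0,1.3]$, (\ref{mono}) then gives $b_x(G)-b_x(H)\ge\Psi_x/2$. So the drift is at most
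\[
b_x(G)-b_x(H')-\tfrac12\Psi_x\1(D(x)=m+1).
\]
Now apply the product rule to
\[
\sum_xw_{z_u}(x)(D_u(x)-m)_+=\cP G_u(z_u)-\cP H'_u(z_u)-m
\]
and take expectations. By Lemma \ref{lem.drift} for $G_u$ and $H_u'$, the terms $b_x(G_u)-b_x(H'_u)$ cancel the derivative along $z_u$, up to a total error $Cy^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem.two}
Put $\beta(s)=\sum_{k\ne0}k^{-2}\,\P(|D_s(k)-D_s(0)|\ge2)$. Then $\int_0^t\beta(s)\,ds\le C\ell^6$.
\end{lemma}

\begin{proof}
For $u\le t$ and $|x|\le t$, write $D_u(x)$ as the sum of
\[
D_u(x)-\Theta_u(it^3),\qquad\Theta_u(it^3)-\Theta_0(it^3+ivu),\qquad\Theta_0(it^3+ivu)-D_0(0).
\]
The absolute values of the first and third terms have exponential moments at most $t^C$, by (\ref{conc}) and (\ref{Lambda}). The second term has second moment at most $Ct^{-2}$, by (\ref{rep}) and (\ref{Gamma}). Hence $\P(|D_u(x)|>C_1\ell)\le Ct^{-2}$ for some $C_1$.

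Apply Lemma \ref{lem.kato} with $s=0$ and $z=it$, and sum over $|m|\le C_1\ell+1$. Each right side is at most $C\ell$, and $w_{z_u}(x)\ge c/t$ for $|x|\le t$. Also $\E[\Psi_x(u)\1(|D_u(x)|>C_1\ell)]\le C/t$ by the Cauchy--Schwarz inequality. Shift invariance now gives
\begin{equation}\label{diss}
\int_0^t\E\Psi_0(u)\,du\le C\ell^2.
\end{equation}

It remains to remove the factor $c_x^-$. Fix a time. If $\Xi$ occupies the site $1$, let $x^*$ be the last site of the run of particles starting there. Otherwise let $x^*$ be the largest occupied site not exceeding $0$. In both cases $Z_1(x^*)=-1$ and $D(x^*)\ge D(0)$. Take $n=\lceil C_2\ell\rceil$ with $C_2$ large. Outside an event of probability $C/t$, we have $|x^*|\le n$ and $c^-_{x^*}(H)\ge1/(4n)$. Then $|k-x^*|\le2n|k|$ for $k\ne0$, and so
\[
\sum_{k\ne0}k^{-2}\1(D(k)\le D(0)-2)\le16n^3\sum_{|x|\le n}\Psi_x.
\]
By shift invariance, the mean of the left side is $\beta/2$. Now use (\ref{diss}).
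\end{proof}

Let $\phi$ be the function of period one with $\phi(\theta)=\theta(1-\theta)$ on $[0,1]$. It is $1$-Lipschitz.

\begin{lemma}\label{lem.var}
Let $Y,Y'$ be independent integer-valued random variables with the same law. Put $\eta=\P(|Y-Y'|\ge2)$, and assume $m_4=\E|Y-Y'|^4<\infty$. Then
\[
0\le\Var Y-\phi(\E Y)\le4\eta^{1/4}m_4^{1/2}.
\]
\end{lemma}

\begin{proof}
The middle expression equals $\min_{m\in\Z}\E(Y-m)(Y-m-1)$, which is nonnegative and vanishes if $\eta=0$. If $\eta>1/16$, use $\Var Y\le m_4^{1/2}/2$. Otherwise let $m$ be the least integer with $\P(Y\le m)>\sqrt\eta$. Then $\P(Y\ge m+2)\le\sqrt\eta$, so $\Delta=\mathrm{dist}(Y,\{m,m+1\})$ satisfies $\P(\Delta>0)\le2\sqrt\eta\le1/2$. This implies $\E\Delta^4\le2m_4$. Since $(Y-m)(Y-m-1)\le2\Delta^2$, the Cauchy--Schwarz inequality gives the bound.
\end{proof}

\subsection{Rate of unshared jumps}

Fix $\varepsilon\in(0,1/2]$. We first obtain an upper bound of the right order.

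\begin{lemma}\label{lem.window}
For any interval $T\subset[0,t]$ with $|T|\ge t^\varepsilon$, we have $\int_T\bar q(s)\,ds\le C|T|/\ell$.
\end{lemma}

\begin{proof}
Put $R=t^{\varepsilon/2}$ and $\sigma(s)=1+\ell^2(R\beta(s))^{1/2}$. For $1\le y\le3R$,
\[
\|\Theta_s(iy)-D_s(0)\|_2^2\le\sum_kw_{iy}(k)\,\E(D_s(k)-D_s(0))^2\le C\sigma(s).
\]
Here we used the Cauchy--Schwarz inequality on the event $|D_s(k)-D_s(0)|\ge2$, with $w_{iy}(k)\le CR/k^2$ and the fourth moments of Lemma \ref{lem.mom}.

For $s\ge R$, apply (\ref{rep}) on $[s-R,s]$ with $z=i$ and with $z=iR$, and subtract. Since $\|\cN_{s-R,s}(iR)\|_2\le C$, we obtain
\[
c\int_0^R\frac{\bar q(s-u)}{1+u}\,du\le\|\cN_{s-R,s}(i)\|_2^2\le C\sigma(s)+C\sigma(s-R).
\]
Let $[s_0,s_1]$ be the closure of $T\setminus[0,R]$, and integrate over $s\in[s_0,s_1+R]$. By Lemma \ref{lem.two},
\[
\log(1+R)\int_{s_0}^{s_1}\bar q(s)\,ds\le C|T|+C\ell^2(R|T|\ell^6)^{1/2}\le C|T|.
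\]
The interval $[0,R]$ contributes at most $CR\le C|T|/\ell$.
\end{proof}

As a consequence, $\Theta$ hardly changes when the scale changes by a power of $\ell$.

\begin{lemma}\label{lem.slow}
Let $t^\varepsilon\le r\le t^{1-\varepsilon}$ and $\lambda=\ell^{22}$. If $t-\lambda r\le s\le t$, $|z|\le\lambda r$ and $\Im z\ge r/\lambda$, then
\[
\|\Theta_s(z)-\Theta_t(ir)\|_2^2\le C\ell^{-1}\log\ell.
\]
\end{lemma}

\begin{proof}
Represent both terms by (\ref{rep}), starting at time $0$. The errors are bounded by a negative power of $t$. By (\ref{apriori}), so is the difference of the initial terms, whose norm is at most $C\lambda r\ell/t$.

For $u\le t-2\lambda r$, the squared differences of the two stochastic integrands have sum over $x$ at most $C(\lambda r)^2(t-u)^{-3}$, by (\ref{weights}). By Lemma \ref{lem.window}, this range contributes $O(1/\ell)$ to the second moment. The remaining range contributes at most
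\[
C\int_{t-2\lambda r}^s\frac{\bar q(u)\,du}{r/\lambda+s-u}+C\int_{t-2\lambda r}^t\frac{\bar q(u)\,du}{r+t-u}.
\]
We cover it by intervals of length $r/\lambda\ge t^{\varepsilon/2}$ and apply Lemma \ref{lem.window} again, which gives $C\ell^{-1}\log\lambda$.
\end{proof}

The next proposition is the central step. It says that the local rate of unshared jumps is determined by the local mean of $D$. A \emph{box of scale $r$} is a set $T\times A$, where $T\subset[t-2r,t]$ is an interval with $r/\ell\le|T|\le2r/\ell$, and $A\subset[-2\ell^2r,2\ell^2r]$ consists of $\lceil r\ell^{-20}\rceil$ consecutive integers. We write $\Av_s$, $\Av_x$ and $\Av$ for the averages over $s\in T$, over $x\in A$, and over both.

\begin{prop}\label{prop.box}
Put $\Theta=\Theta_t(ir)$. As $t\to\infty$, uniformly in $r\in[t^\varepsilon,t^{1-\varepsilon}]$ and in the boxes of scale $r$,
\begin{align}
&\E\Big|\frac{\log r}{2\pi v}\Av q_x(s)-\phi(\Theta)\Big|\to0,\label{box1}\\
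&\max_{x\in A}\big|\Av_s\E(D_s(x)-\Theta)^2-\E\phi(\Theta)\big|\to0.\label{box2}
\end{align}
\end{prop}

\begin{proof}
Take $R=r\ell^{-21}$ and $y=\ell^{1/16}$, and abbreviate $\cN=\cN_{s-R,s}(x+iy)$ and $\Gamma=\Gamma_{s-R,s}(x+iy)$. We show that consecutive members of the list
\[
\frac{\log r}{2\pi v}\Av q,\qquad\Av\Gamma,\qquad\Av\cN^2,\qquad\Av(D-\Theta)^2,\qquad\phi(\Theta)
\]
differ by $o(1)$ in $L^1$. The first member is bounded in $L^1$ by Lemma \ref{lem.window}.

\emph{Step 1.} By (\ref{Gamma}),
\[
\Av\Gamma=\int_0^R\sum_kw_{iy+ivu}(k)^2\,\Av q_{x+k}(s-u)\,du.
\]
Shifting the box by $(-u,k)$ changes $\Av q$ by at most $C(u+|k|)/|A|$ in $L^1$. Since $\sum_kw_{iy+ivu}(k)^2(u+|k|)\le C$, removing the shifts costs $CR/|A|\le C/\ell$. By (\ref{weights}), the total weight is $(2\pi v)^{-1}\log r+O(\log\ell)$. As $\E\Av q\le C/\ell$, the first two members are close.

\emph{Step 2.} We have $\|\Gamma\|_2\le C\ell$, and the jumps of the stochastic integral are at most one. The Burkholder--Rosenthal inequality gives $\E\cN^4\le C(\E\Gamma^2+1)\le C\ell^2$. The variable $\cN^2-\Gamma$ is $\cF_s$-measurable and has conditional mean zero given $\cF_{s-R}$. Its values at times at least $R$ apart are thus orthogonal, and
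\[
\|\Av(\cN^2-\Gamma)\|_2^2\le C\ell^2R/|T|\to0.
\]

\emph{Step 3.} By (\ref{rep}), $\cN=\Theta_s(x+iy)-\Theta_{s-R}(x+iy+ivR)+o(1)$ in $L^2$. The subtracted term is $\Theta+o(1)$ by Lemma \ref{lem.slow}. By (\ref{apriori}), Lemma \ref{lem.dq} with $\gamma=1/2$, and Lemma \ref{lem.window},
\[
\Av_s\|\Theta_s(x+iy)-D_s(x)\|_2^2\le Cy\Av_s\bar q(s)^{1/8}\le Cy\ell^{-1/8}\to0.
\]
Hence, uniformly in $x\in A$,
\begin{equation}\label{step3}
\Av_s\|\cN-(D_s(x)-\Theta)\|_2^2\to0.
\end{equation}
Since $\E\Av\cN^2=\E\Av\Gamma\le C$, the third and fourth members are close.

\emph{Step 4.} Put $\bar D_s=\Av_xD_s(x)$ and $V_s=\Av_x(D_s(x)-\bar D_s)^2$, so that
\[
\Av(D-\Theta)^2=\Av_sV_s+\Av_s(\bar D_s-\Theta)^2.
\]
The integrand of the stochastic integral $\Av_x\cN$ is a probability vector with entries at most $1/|A|$. Thus $\|\Av_x\cN\|_2^2\le CR/|A|\to0$, and (\ref{step3}) gives $\E\Av_s(\bar D_s-\Theta)^2\to0$. In particular $\Av_s\phi(\bar D_s)=\phi(\Theta)+o(1)$ in $L^1$.

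Apply Lemma \ref{lem.var} to the value of $D_s$ at a uniform point of $A$, with $D_s$ held fixed. The resulting random quantities satisfy $\E m_4\le C\ell^4$ and $\E\eta\le|A|\beta(s)$. By Lemma \ref{lem.two}, $\Av_s\E\eta\le C\ell^6|A|/|T|\le C\ell^{-13}$. H\"older's inequality gives
\[
\E\Av_s|V_s-\phi(\bar D_s)|\le C\ell^{-13/4}\ell^2\to0.
\]
This proves (\ref{box1}).

Finally, $\Av_s\E\cN^2=\Av_s\E\Gamma$ does not depend on $x$, so it equals $\E\phi(\Theta)+o(1)$. Together with (\ref{step3}) this proves (\ref{box2}).
\end{proof}

\section{Pathwise relaxation}

In this section $\Xi_0$ and $\Xi_0'$ are independent admissible configurations of the same density, as in Section 4.1, and $\kappa$ is given by (\ref{kappa}).

\subsection{Diffusive clustering}

Let $W(\tau)$, $\tau\ge0$, be the Wright--Fisher diffusion on $[0,1]$, with the generator $\frac12\theta(1-\theta)\,d^2/d\theta^2$ and the initial value $W_0$. By It\^o's formula,
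\begin{equation}\label{het}
\E\phi(W(\tau))=\kappa e^{-\tau}.
\end{equation}

\begin{theorem}\label{thm.wf}
For the clock coupling, put $n_t=\lfloor\Theta_0(ivt)\rfloor$. As $t\to\infty$, the process $(\Theta_t(it^\alpha)-n_t)_{0<\alpha<1}$ converges to $(W(\log(1/\alpha)))_{0<\alpha<1}$ in finite-dimensional distributions.
\end{theorem}

\begin{proof}
We identify the limit through its quadratic variation, as is done for finite voter models in \cite{CCC16}. Put $r(\tau)=t^{\exp(-\tau)}$ and
\[
X(\tau)=\Theta_0(ivt)-n_t+\sum_x\int_0^{t-r(\tau)}w_{iv(t-u)}(x)\,d(M_x-M_x')(u).
\]
This is a martingale in $\tau\ge0$. Its jumps up to time $\tau$ are at most $C/r(\tau)$, and $X(0)$ converges in law to $W_0$. By (\ref{rep}) and Lemma \ref{lem.slow},
\begin{equation}\label{XTheta}
X(\tau)+n_t=\Theta_{t-r(\tau)}(ivr(\tau))+o(1)=\Theta_t(ir)+o(1)\quad\text{in }L^2,
\end{equation}
uniformly for $t^\varepsilon\le r\le t^{1-\varepsilon}$ and $r\le r(\tau)\le2r$. The predictable quadratic variation is
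\[
\langle X\rangle_\tau=\int_{r(\tau)}^t\sum_xw_{ivu}(x)^2q_x(t-u)\,du.
\]

Fix $\tau>0$ and a small $\varepsilon<e^{-\tau}$. Consider the part $r\le u\le2r$ of this integral, where $t^\varepsilon\le r\le t^{1-\varepsilon}$. The sites $|x|>\ell^2r$ contribute $O(\ell^{-6})$ in $L^1$. Tile the remaining region by boxes of scale $r$. On each box the weight $w_{ivu}(x)^2$ is constant up to a factor $1+O(1/\ell)$, and the total weight is $(2\pi v)^{-1}\log2+o(1)$. By (\ref{box1}), this part equals
\[
\frac{\log2}{\log r}\,\phi(\Theta_t(ir))+o(1/\ell)\quad\text{in }L^1.
\]
The set of $\tau'$ with $r\le r(\tau')\le2r$ is an interval of length $(1+o(1))\log2/\log r$. By (\ref{XTheta}), the last display is the integral of $\phi(X(\tau'))$ over that interval, up to $o(1/\ell)$.

We add these estimates over the $O(\ell)$ dyadic intervals covering $[r(\tau),t^{1-\varepsilon}]$. By Lemma \ref{lem.window} with the exponent $1/2$, the range $u\ge t^{1-\varepsilon}$ contributes at most $C\varepsilon+o(1)$ to $\E\langle X\rangle_\tau$, with $C$ independent of $\varepsilon$. It corresponds to a $\tau'$-interval of length $O(\varepsilon)$. Letting $t\to\infty$ and then $\varepsilon\to0$, we obtain
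\[
\langle X\rangle_\tau-\int_0^\tau\phi(X(\tau'))\,d\tau'\to0\quad\text{in }L^1.
\]
The first term is increasing and the second is Lipschitz in $\tau$, so the convergence is locally uniform in probability.

Since $\sqrt\phi$ is bounded and H\"older continuous of order $1/2$, the martingale problem for $\frac12\phi(\theta)\,d^2/d\theta^2$ on $\R$ is well posed \cite{YW71}. Its solution started from $W_0$ is $W$. We have thus checked the hypotheses of the diffusion approximation theorem \cite[Chapter 7, Theorem 4.1]{EK86}, and $X$ converges in law to $W$. Now use (\ref{XTheta}) with $r=r(\tau)=t^\alpha$.
\end{proof}

\begin{remark}
The time change $\log(1/\alpha)$ is the one found in \cite{CG86} for block averages of the planar voter model on the scale $t^{\alpha/2}$. The role of the planar heat kernel is played here by the Poisson kernel $P_{ivu}$, whose squared $L^2$ norm is also of order $1/u$. We have used no dual system of coalescing walks; Proposition \ref{prop.box} takes its place.
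\end{remark}

\subsection{Relaxation phenomenon}

\begin{theorem}\label{thm.main}
For the clock coupling, as $t\to\infty$,
\[
U(t)\sim2\pi\kappa\sin(\pi\rho)\frac t{\log t},\qquad d(t)\to0,\qquad
\frac1t\int_0^td(s)\,ds=(\log t)^{-1+o(1)}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm.wf} and (\ref{het}),
\begin{equation}\label{alphakappa}
\E\phi(\Theta_t(it^\alpha))\to\alpha\kappa,\qquad0<\alpha<1.
\end{equation}
Take expectations in (\ref{box1}) with $r=\sqrt t$ and $T=[t-r/\ell,t]$. We find that the average of $\bar q$ over $T$ is asymptotic to $2\pi v\kappa/\log t$. Tiling the time axis backward from $t$ by such intervals gives $U(t)\sim2\pi v\kappa\int_2^tds/\log s$. This is the first assertion. The third follows from it by Lemma \ref{lem.dq} and Jensen's inequality, on letting $\gamma\to1$.

For the second, fix $\alpha\in(0,1)$ and let $r=t^\alpha$ and $s\in T=[t-r/\ell,t]$. Apply Lemma \ref{lem.kato} with $z=ir$ and $m=D_s(0)$, and add the same inequality with the two systems interchanged. This gives
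\[
\sum_xw_{ir}(x)\,\E|D_t(x)-m|\le C\sum_xw_{ir}(x)\,\E|D_s(x)-D_s(0)|+Cr^{-1/2}.
\]
If the systems differ at $x$ at time $t$, then $|D_t(x)-m|+|D_t(x-1)-m|\ge1$. Neighbouring weights are comparable, so the left side is at least $c\,d(t)$.

Average the right side over $s\in T$. The sites $|x|>\ell^2r$ contribute $O(1/\ell)$ by Lemma \ref{lem.mom}. For the other sites, (\ref{box2}) and (\ref{alphakappa}) give $\Av_s\E|D_s(x)-D_s(0)|\le2\sqrt{\alpha\kappa}+o(1)$ uniformly. Hence $\limsup_td(t)\le C\sqrt\alpha$, with $C$ independent of $\alpha$. Let $\alpha\to0$.
\end{proof}

For $\rho=1/a$ and $\kappa=1/6$ this is (\ref{i1}).

If $\Xi'$ starts from $\mu^{\sin}_\rho$, Proposition \ref{prop.con} shows that the joint law of $\Xi'$ and its clocks is invariant under time shifts. We may therefore extend the pair to all $t\in\R$.

\begin{cor}\label{cor.factor}
For every $\rho\in(0,1)$, the stationary configuration $\Xi_0'$ is almost surely a measurable function of the clocks at negative times. If $\rho=1/a$, it is the sitewise limit in probability, as $t\to\infty$, of the configuration at time $0$ of the system started from $a\Z$ at time $-t$ with these clocks.
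\end{cor}

\begin{proof}
Let $\zeta$ be an admissible configuration independent of $\Xi'$ and the clocks, and start a solution from $\zeta$ at time $-t$. At time $0$ it differs from $\Xi_0'$ at a given site with probability at most $a_0d(t)$, which tends to zero. Taking $\zeta=a\Z$ gives the second assertion. In general, $\Xi_0'$ is a function of $\zeta$ and the past clocks. By the independence of $\zeta$, it is a function of the past clocks alone.
\end{proof}

\subsection{Other couplings}

Co-adapted couplings need not attain the rate of convergence in law \cite{BK00}. For the present system, no invariant one attains even a power of $t$.

\begin{theorem}\label{thm.lower}
Every invariant co-adapted coupling satisfies
\[
\liminf_{t\to\infty}\frac{\log t}{t}\,U(t)\ge\pi\kappa\sin(\pi\rho),\qquad
\frac1t\int_0^td(s)\,ds\ge(\log t)^{-1-o(1)}.
\]
If two unshared jumps never occur at the same time, the constant can be replaced by $2\pi\kappa\sin(\pi\rho)$. Thus the clock coupling asymptotically minimizes $U$ in that class.
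\end{theorem}

\begin{proof}
Fix $y\ge1$, and put $\theta_s=\Theta_0(iy+ivs)$ and $\cN_s=\cN_{0,s}(iy)$. The second moment of $\cN_s$ is the mean sum of the squared jumps of the stochastic integral. Shared jumps cancel, and at most two unshared jumps occur at any time. By shift invariance and (\ref{weights}),
\begin{equation}\label{upper}
\E\cN_s^2\le2\int_0^s\frac{dU(u)}{2\pi(y+v(s-u))},\qquad\text{so}\qquad
\int_0^t\E\cN_s^2\,ds\le\frac{U(t)\log(1+vt)}{\pi v}.
\end{equation}
Both bounds can be halved if unshared jumps are never simultaneous.

The function $\theta^2+\phi(\theta)$ is convex, since it interpolates $\theta^2$ linearly between the integers. As $\E[\cN_s\mid\cF_0]=0$, Jensen's inequality gives
\begin{equation}\label{lower}
\E\cN_s^2\ge\E\phi(\theta_s)-\E\phi(\theta_s+\cN_s).
\end{equation}
The first term on the right tends to $\kappa$ as $s\to\infty$. Since $\phi$ vanishes on $\Z$, (\ref{rep}), (\ref{apriori}) and Lemma \ref{lem.dq} give
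\[
\E\phi(\theta_s+\cN_s)\le\|\theta_s+\cN_s-D_s(0)\|_2\le Cy^{-1/2}+Cy^{1/2}\bar q(s)^{1/16}.
\]
It suffices to consider sequences $t\to\infty$ along which $U(t)/t\to0$. Along such a sequence, the average of $\bar q^{1/16}$ over $[0,t]$ tends to zero. Then (\ref{upper}) and (\ref{lower}) give
\[
\liminf\frac{U(t)\log t}{\pi vt}\ge\kappa-Cy^{-1/2}.
\]
Let $y\to\infty$. The bound on $d$ follows from the upper bound on $U$ in Lemma \ref{lem.dq} and Jensen's inequality.
\end{proof}

\begin{remark}
We have obtained the rate of $d(t)$ only in the time average and up to a factor $(\log t)^{o(1)}$. We do not know whether $d(t)\log t$ converges, or whether simultaneous unshared jumps can really gain the factor two left open in Theorem \ref{thm.lower}. Corollary \ref{cor.factor} is a form of coupling from the past \cite{PW96} for the discrete sine process. It gives convergence in probability and no stopping rule, so it is not a perfect sampling algorithm.
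\end{remark}

\end{document}
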